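\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Blind Zone of Optimal Filtering with Data Association
Uncertainty:\\ A Slow Target in Many Clutter Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well any filter can track a single slow target in
the continuous-time clutter model of Yang, Huang and Mehta. The signal
$h(X_t)$ hops at rate $c$ among $M$ scalar channels with white noise of
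intensity $\sigma_W^2$. The parameters $c$ and $\sigma_W$ are fixed,
$M\to\infty$, and the target moves and is observed on a time scale $\tau$.

For $\tau=M^{s+o(1)}$ with $0<s<1$, the optimal mean-square error converges
to that of a censored sensor, which reports $h$ exactly where
$h^2>2c\sigma_W^2/s$ and is blind elsewhere. For $\tau$ proportional to $M$,
the limiting sensor also reports every power $h,h^2,h^3,\dots$ in independent
white noises. For $\tau\gg M$, the blind zone disappears. The results hold for
any target with continuous paths and any continuous $h$, the first two at all
but countably many $\sigma_W$. For a centered stationary Ornstein-Uhlenbeck
target with linear $h$, there is no exceptional $\sigma_W$. In that example,
with $\tau$ polynomial in $M$, the mean-field probabilistic data
association-feedback particle filter started from the prior does
asymptotically no better than ignoring the data.
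\end{abstract}

\section{INTRODUCTION}

A surveillance sensor that watches for a dim target receives many returns at
once, and at most one of them is due to the target. Yang, Huang and
Mehta~\cite{YHM} gave a continuous-time model of this situation; see
also~\cite{YM}. There are $M$ channels of white noise, and a hidden Markov
chain selects the channel that carries the signal. For this model they
proposed the probabilistic data association-feedback particle filter
(PDA-FPF). Two questions arise:
\begin{enumerate}
\item What is the smallest error that any filter can achieve when $M$ is
large?
\item How far is the PDA-FPF from that error?
\end{enumerate}

The standard lower bounds for tracking in clutter are of Cram\'er-Rao type.
They discount the Fisher information by an information reduction
factor~\cite{JB,NWB}; see~\cite{HSJ} for a general study of the loss. There
the association is drawn afresh at every scan. In~\cite{YHM} it persists for
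a random time, and this persistence turns out to decide what can be seen.

The closest observation model is that of a random walk on a graph with noisy
measurements at every node. For a known constant amplitude in discrete time,
Agaskar and Lu~\cite{AL} bound the error exponent for detecting the walk. Their
main bound vanishes when the signal-to-noise ratio is below twice the entropy
rate of the walk. With fixed noise and $M\to\infty$, our problem is always on
the corresponding side. Phase transitions for locating a walk on a lattice are
studied by renormalization and simulation in~\cite{MN}. Castro and
T\'anczos~\cite{CT} treat detection of a randomly relocated sparse signal when
one coordinate is measured at a time.

Two other lines of work anticipate parts of the picture. In sparse detection,
sums are effective in one regime and scans in another~\cite{DJ,CW}. Also, for
a constant amplitude and pure noise input, the unnormalized association
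probabilities obey the wealth model of Bouchaud and M\'ezard~\cite{BM,BBL}.
The Pareto exponent of that model is the one behind Lemma~\ref{lem:info}
below.

In this paper, we find the limit of the optimal error itself for a slow
target, with matching lower and upper bounds. The limit is the error in an
explicit filtering problem that has no data association. It has a sharp blind
zone and, at the critical time scale, an infinite family of polynomial
sensors. We know of no earlier result of this kind for the model. The second
question is answered in the linear example of~\cite{YHM}, where the gap can be
the entire prior variance.

The model and the main result appear in Sec.~\ref{sec:main}. Statistics that
attain the bound are described in Sec.~\ref{sec:stat}, and the linear case in
Sec.~\ref{sec:lin}. Proofs are collected in the Appendix. We treat one target
and scalar channels, and we do not give rates of convergence.

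\section{Optimal Filtering with Data Association Uncertainty}
\label{sec:main}

\subsection{Problem Statement, Assumptions and Notation}

The state, the association and the noise are mutually independent, with the
following models:
\begin{enumerate}
\item The state is $X_t=\xi_{t/\tau}$ for $0\le t\le\tau$. Here
$\{\xi_u\}_{0\le u\le1}$ is a fixed process in $\mathbb R^d$ with continuous
paths, for example a diffusion as in~\cite{YHM}.
\item The association $A_t\in\{0,1,\dots,M\}$ is a Markov chain. It starts
from the uniform distribution and jumps to each other value at rate $c/M$.
\item For a continuous real function $h$ and independent standard Wiener
processes $W^m$, the observations are
\[
\ud Z^m_t=1_{[A_t=m]}\,h(X_t)\ud t+\sigma_W\ud W^m_t,\qquad m=1,\dots,M.
\]
\end{enumerate}

It is convenient to measure time in units of $1/(2c)$ and to multiply the
observations by $\sqrt{2c}/\sigma_W$. Denote
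\[
T:=2c\tau,\qquad n:=M+1,\qquad g_u:=\frac{h(\xi_u)}{\sigma_W\sqrt{2c}}.
\]
In these units, which are used from now on, the model is
\begin{equation}
\ud Z^m_t=1_{[A_t=m]}\,g_{t/T}\ud t+\ud W^m_t,\qquad 0\le t\le T.
\label{eq:model}
\end{equation}
The chain is \emph{refreshed} at the points of a Poisson process of rate
$r=n/(2M)$. At each refresh it takes an independent value, uniform on
$\{0,\dots,M\}$.

Let $f$ be a real, square-integrable function of the path $\xi$. Filtering
corresponds to a function of $\xi_1$. Write
$\mmse(f|\cdot):=\E(f-\E[f|\cdot])^2$. The error of the optimal filter is
\[
\mathcal E_M:=\mmse\bigl(f\,\big|\,Z^m_t:\ 1\le m\le M,\ t\le T\bigr).
\]
We let $M\to\infty$ and $T\to\infty$ with $\xi,h,f,c,\sigma_W$ fixed, and
assume
\begin{equation}
\frac TM\to\lambda\in[0,\infty],\qquad\text{and, if }\lambda<\infty,\quad
\frac{\log T}{\log M}\to s\in[0,1].
\label{eq:regime}
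\end{equation}
Every sequence $T\to\infty$ has a subsequence of this type. If
$0<\lambda<\infty$ then $s=1$.

\subsection{Association Probability and Information}

The proofs use an \emph{auxiliary model}, which differs from~\eqref{eq:model}
in three ways:
\begin{enumerate}
\item The signal $g$ is replaced by a deterministic continuous function
$\theta$ on $[0,u_0]$, and $t\le u_0T$.
\item A channel $Z^0$ of the same form is also observed.
\item The refresh rate $r$ is arbitrary. In limits, we assume only $r\to1/2$.
\end{enumerate}
The law of its observations is denoted as $\Prob_\theta$, so that $\Prob_0$ is
pure noise. A moment estimate for the association probabilities gives the
following bound on relative entropy. The proof appears in
Appendix~\ref{app:info}.

\begin{lemma}\label{lem:info}
Suppose $|\theta|\le a$, $0<\kappa\le1$ and $\kappa a^2<2r$. Then, for every
$M$ and $T$,
\[
D(\Prob_\theta\|\Prob_0)\le
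\frac{a^2\,u_0T\,n^{-\kappa}}{2\,(1-\kappa a^2/(2r))}.
\]
\end{lemma}

\begin{remark}
This is already a limit on every filter at finite $M$. If $|g|\le a$,
$0<\kappa\le1$ and $\kappa a^2<1$, then the mutual information between $\xi$
and the observations is at most $\E D(\Prob_g\|\Prob_0)$, and hence at most
$a^2Tn^{-\kappa}/(2-2\kappa a^2)$.
\end{remark}

\subsection{The Limit of the Optimal Error}

The limit problem has two types of sensors on the interval $0\le u\le1$:
\begin{enumerate}
\item The \emph{censored sensor} at level $a\in(0,\infty]$ reports
$G^a_u:=g_u1_{[|g_u|>a]}$.
\item The \emph{power sensors} $Y=(Y^1,Y^2,\dots)$ start from zero and obey
\begin{equation}
\ud Y^k_u=\sqrt\lambda\,(g_u)^k\ud u+\ud V^k_u,\qquad k=1,2,\dots,
\label{eq:power}
\end{equation}
where the $V^k$ are standard Wiener processes, independent of each other and
of $\xi$. They carry no information if $\lambda=0$.
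\end{enumerate}
Define
\[
e(a,\lambda):=\mmse(f|G^a,Y),\qquad b:=s^{-1/2}\in[1,\infty].
\]
The function $e(\cdot,\lambda)$ is nondecreasing, and its left limit at $b$ is
denoted as $e(b-,\lambda)$. The following theorem is the main result. The
proof appears in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Consider the model~\eqref{eq:model} under the assumption~\eqref{eq:regime}.
\begin{enumerate}
\item If $\lambda<\infty$, then
\begin{equation}
e(b-,\lambda)\le\liminf\mathcal E_M\le\limsup\mathcal E_M\le e(b,\lambda).
\label{eq:main}
\end{equation}
\item Fix $\xi,h,f,c,s$ and $\lambda<\infty$. For all but countably many
$\sigma_W$, the two ends of~\eqref{eq:main} coincide, so that
$\mathcal E_M\to e(b,\lambda)$.
\item If $\lambda=\infty$, then $\mathcal E_M\to\mmse(f|g_u:u\le1)$.
\end{enumerate}
\end{theorem}

\begin{example}
Suppose $\sigma_W$ is not exceptional, and let the target become slower.
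\begin{enumerate}
\item For $T=M^s$ with $0<s<1$, the blind zone is
\[
\{x:\ h(x)^2\le 2c\sigma_W^2/s\}.
\]
Outside it, clutter and noise cost nothing in the limit. Inside it, the
observations reveal only that the target is inside. The zone does not shrink
to $\{h=0\}$ as $s\uparrow1$.
\item For $T=\lambda M$, the remaining zone $|g|\le1$ is seen through the power
sensors. At $|g|<1$, their Fisher information rate for $g$ is
\[
\lambda\sum_{k\ge1}k^2g^{2k-2}=\lambda\,\frac{1+g^2}{(1-g^2)^3}.
\]
Adding up the channels gives only the term $k=1$. At $g^2=1/2$, this is one
twelfth of the total.
\item For $T\gg M$, the signal $h(X_t)$ is recovered everywhere.
\end{enumerate}
\end{example}

\begin{remark}
The exception in Theorem~\ref{thm:main}(ii) cannot be dropped in general. The
ends of~\eqref{eq:main} differ if $0<s<1$ and the target is static, with
$f=g=\pm b$ equally likely. Moreover, for $0<s<1$ each end is the limit along
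some sequence $T=M^{s+o(1)}$. To see this, apply~\eqref{eq:main} with exponents
decreasing, or increasing, to $s$ and take a diagonal sequence.
\end{remark}

\section{Statistics that Attain the Bound}
\label{sec:stat}

In this section, the two types of sensors are recovered from the data. Neither
construction uses association probabilities or the law of the target.

\subsection{The Censored Sensor}

For a closed interval $I\subset[0,1]$ of positive length, define the scan
statistics
\[
U^\pm_I:=\max\ \frac{\pm(Z^m_{j+\ell}-Z^m_j)}{\sqrt{2\ell\log T}}.
\]
The maximum is over $1\le m\le M$ and integers $j,\ell$ with
$1\le\ell\le(\log M)^2$ and $[j,j+\ell]\subset TI$. The next lemma is proved
in Appendix~\ref{app:scan}.

\begin{lemma}\label{lem:scan}
Suppose $\lambda<\infty$ and $s>0$. Let
$R^\pm_I:=\max\{b,\max_{u\in I}(\pm g_u)\}$. For every fixed path $\xi$,
\[
\max\bigl\{U^\pm_I,\sqrt{1+b^2}\bigr\}\to\sqrt{1+(R^\pm_I)^2}
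\qquad\text{in probability}.
\]
\end{lemma}

The threshold $b$ comes from a competition between two extremes. The most
conspicuous of about $T$ stays of the target scores $\sqrt{1+g^2}$. The most
conspicuous of about $MT$ stretches of noise scores $\sqrt{1+1/s}$.

\subsection{The Power Sensors}

On each channel, run the cascade
\begin{equation}
S^{m,0}_t:=1,\qquad
\ud S^{m,k}_t=-\tfrac12S^{m,k}_t\ud t+S^{m,k-1}_t\ud Z^m_t,\qquad
S^{m,k}_0=0\quad(k\ge1),
\label{eq:cascade}
\end{equation}
and define
\[
\hat Y^k_u:=\frac1{\sqrt{nT}}\sum_{m=1}^M\int_0^{uT}S^{m,k-1}_t\ud Z^m_t.
\]
The next lemma is proved in Appendix~\ref{app:power}.

\begin{lemma}\label{lem:power}
Suppose $\lambda<\infty$. Under $\Prob_\theta$, the finite-dimensional
distributions of $\hat Y$ converge to those of~\eqref{eq:power} with
$g=\theta$.
\end{lemma}

Channel $0$ is not used in $\hat Y$, so the lemma also applies
to~\eqref{eq:model} for a fixed path $\xi$.

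\section{Example: Linear Case}
\label{sec:lin}

Consider the stationary Ornstein-Uhlenbeck target with a linear sensor:
\begin{equation}
\ud\xi_u=-\xi_u\ud u+\sqrt2\ud B_u,\qquad\xi_0\sim N(0,1),\qquad
g_u=\gamma\xi_u,\qquad f=\xi_1,
\label{eq:ou}
\end{equation}
where $\gamma\ne0$. Ignoring the data gives error $1$.

The PDA-FPF for this model is given in~\cite[Sec.~II-D]{YHM}. We use its
mean-field (infinite-particle) form. Its mean $\mu_t$, variance $\Sigma_t$ and
association weights $w^m_t$ satisfy
\begin{align}
\ud\mu_t&=-\frac{\mu_t}T\ud t
 +\gamma\Sigma_t\sum_jw^j_t(\ud Z^j_t-\gamma\mu_t\ud t),\label{eq:mu}\\
\ud\Sigma_t&=\Bigl[\frac{2-2\Sigma_t}T
 -\gamma^2\Sigma_t^2\sum_j(w^j_t)^2\Bigr]\ud t,\label{eq:sigma}\\
\ud w^m_t&=r\Bigl(\frac1n-w^m_t\Bigr)\ud t
 +\gamma\mu_tw^m_t\sum_jw^j_t(\ud Z^m_t-\ud Z^j_t)\nonumber\\
&\qquad+\gamma^2(\mu_t^2+\Sigma_t)\,w^m_t\sum_jw^j_t(w^j_t-w^m_t)\ud t.
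\label{eq:w}
\end{align}
The indices run over $1,\dots,M$. The filter starts from the prior:
$\mu_0=0$, $\Sigma_0=1$ and $w^m_0=1/n$. The proof of the following theorem
appears in Appendix~\ref{app:lin}.

\begin{theorem}\label{thm:lin}
Consider~\eqref{eq:ou} with any $\gamma\ne0$, under the
assumption~\eqref{eq:regime}.
\begin{enumerate}
\item If $\lambda=\infty$, then $\mathcal E_M\to0$. If $\lambda<\infty$, then
$\mathcal E_M\to e(b,\lambda)$, and
\[
0<e(b,\lambda)\le\E\bigl[\xi_1^2\,1_{[|\gamma\xi_1|\le b]}\bigr].
\]
The right-hand side is less than $1$ when $s>0$.
\item If $\log T=o(\sqrt M)$, then $\sup_{t\le T}|\mu_t|\to0$ in probability.
Consequently $\liminf\E(\xi_1-\mu_T)^2\ge1$.
\end{enumerate}
\end{theorem}

For $T=M^2$, for example, the error of the PDA-FPF can be improved from at
least $1$ to $0$ in the limit. For $T=M^s$ with $0<s<1$, it can be improved to
$e(b,0)>0$ and no further.

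\begin{remark}
The last limit has an explicit form. Let $x_*=b/|\gamma|$, and let $\varphi$
be the standard normal density. For the process started at $x$, let
$q(x,v)\ud v$ be the probability of first leaving $(-x_*,x_*)$ through $x_*$
at a time in $\ud v$. Then
\[
e(b,0)=\int_{-x_*}^{x_*}x^2\varphi(x)\ud x
-2\int_0^1\frac{m_1(v)^2}{m_0(v)}\ud v,\qquad
m_j(v):=\int_{-x_*}^{x_*}x^jq(x,v)\varphi(x)\ud x.
\]
Indeed, the reversed process $\xi_{1-v}$ has the same law as $\xi_v$. By its
strong Markov property, the posterior of a hidden $\xi_1$ depends only on the
time and the side of its first exit. The posterior mean is
$\pm m_1(v)/m_0(v)$, or $0$ by symmetry if there is no exit.
\end{remark}

\begin{remark}
Theorem~1 of~\cite{YHM} matches the particle density with the solution of a
modified Kushner-Stratonovich equation. That calculation is not in question.
However, Theorem~\ref{thm:lin} shows that $\mu_T$ is not in general the
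conditional mean, so the modified equation does not describe the true
posterior. Its derivation averages a product of factors that depend on $A$ one
factor at a time. Our result concerns large $M$ and says nothing against the
small-$M$ simulations in~\cite{YHM}.
\end{remark}

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:info}}
\label{app:info}

Let $\beta^m_t$, $0\le m\le M$, be the conditional probability of $[A_t=m]$
given the observations up to time $t$. Write $\theta$ for $\theta(t/T)$ and
$|\beta|^2=\sum_m(\beta^m)^2$. The innovations
$\ud I^m=\ud Z^m-\theta\beta^m\ud t$ are independent standard Wiener
processes, and the Wonham filter~\cite[Ch.~9]{LS} is
\[
\ud\beta^m=r\Bigl(\frac1n-\beta^m\Bigr)\ud t
+\theta\beta^m\Bigl(\ud I^m-\sum_j\beta^j\ud I^j\Bigr).
\]
By Girsanov's theorem,
\begin{equation}
D(\Prob_\theta\|\Prob_0)=\frac12\int_0^{u_0T}\theta^2\,\E|\beta_t|^2\ud t.
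\label{eq:kl}
\end{equation}

Let $\phi(t):=\E\sum_m(\beta^m_t)^{1+\kappa}$. The $\beta^m$ are strictly
positive, and It\^o's formula gives
\[
\frac{\phi'}{1+\kappa}=\frac rn\,\E\sum_m(\beta^m)^\kappa-r\phi
+\frac{\kappa\theta^2}2\,\E\sum_m(\beta^m)^{1+\kappa}
\bigl(1-2\beta^m+|\beta|^2\bigr).
\]
By concavity, $\frac1n\sum_m(\beta^m)^\kappa\le n^{-\kappa}$. Under the
probability vector $\beta$, the functions $m\mapsto(\beta^m)^\kappa$ and
$m\mapsto\beta^m$ are similarly ordered, and so have nonnegative covariance.
That is,
\[
|\beta|^2\sum_m(\beta^m)^{1+\kappa}\le\sum_m(\beta^m)^{2+\kappa}.
\]
It follows that
$\phi'\le(1+\kappa)\,[\,rn^{-\kappa}-(r-\kappa a^2/2)\phi\,]$. Since
$\phi(0)=n^{-\kappa}$ and $\kappa\le1$,
\[
\E|\beta_t|^2\le\phi(t)\le\frac{n^{-\kappa}}{1-\kappa a^2/(2r)}.
\]
Substitution in~\eqref{eq:kl} proves the lemma.

\subsection{Proof of Lemma~\ref{lem:scan}}
\label{app:scan}

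By symmetry, it suffices to treat $U=U^+_I$ and $R=R^+_I$. Note that
$M=T^{b^2+o(1)}$ and $r\ge1/2$. Fix $\eps\in(0,1)$.

\smallskip\noindent\textbf{Upper bound.}
There are at most $MT(\log M)^2$ triples $(m,j,\ell)$. For one triple, let
$J\le\ell$ be the time that $A$ spends at $m$ during $[j,j+\ell]$. Let
$N:=(W^m_{j+\ell}-W^m_j)/\sqrt\ell$, which is standard normal and independent
of $J$. By the Cauchy-Schwarz inequality,
\begin{equation}
\frac{Z^m_{j+\ell}-Z^m_j}{\sqrt\ell}\le R\sqrt J+N
\le\sqrt{1+R^2}\,\sqrt{J+N^2}.
\label{eq:cs}
\end{equation}
By a union bound, $N\le\sqrt{2(1+b^2+\eps)\log T}$ for all triples with
probability tending to one. This handles the triples with $J=0$.

A \emph{visit} begins at a refresh that selects $m$, or at time $j$ if
$A_j=m$, and ends at the next refresh. Its length is exponential with rate
$r$. Initially, and also given the previous visits, the probability that
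another visit begins in the window is at most $p:=(1+r\ell)/n$. For
$0<\rho<1/2$, the strong Markov property therefore gives
\[
\E\bigl[e^{\rho J}1_{[J>0]}\bigr]\le
\sum_{k\ge1}\Bigl(\frac{pr}{r-\rho}\Bigr)^k
=O\Bigl(\frac{(\log M)^2}M\Bigr).
\]
Also $\E e^{\rho N^2}<\infty$. By Markov's inequality, the expected number of
triples with $J>0$ and $J+N^2>2(1+\eps)\log T$ is
$O\bigl((\log M)^4\,T^{1-2\rho(1+\eps)}\bigr)$. This tends to zero for $\rho$
close to $1/2$. Using~\eqref{eq:cs} and $R\ge b$, we obtain
$U\le\sqrt{(1+\eps)(1+R^2)}$ with probability tending to one.

\smallskip\noindent\textbf{Lower bound.}
Nothing more is needed if $R=b$. Otherwise, fix $0<a<R$ and an interval
$I'\subset I$ of positive length on which $g\ge a$. Put
\[
y:=\frac{2(1-\eps)\log T}{1+a^2},\qquad\ell:=\lceil a^2y\rceil.
\]
For large $M$, $\ell\le(\log M)^2$. The interval $TI'$ contains $T^{1-o(1)}$
disjoint slots of length $\ell+1$ with integer endpoints. Call a slot good if
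the following hold:
\begin{enumerate}
\item Its first unit of time contains a refresh, and the last such refresh
selects some $m\ne0$.
\item Its other $\ell$ units contain no refresh.
\item The increment of $W^m$ over those $\ell$ units is at least
$\sqrt{\ell y}$.
\end{enumerate}
Slots are good independently, each with probability
\[
(1-e^{-r})\,\frac Mn\,e^{-r\ell}\,\Prob(N\ge\sqrt y)=T^{-1+\eps+o(1)}.
\]
So a good slot exists with probability tending to one. In it, the left-hand
side of~\eqref{eq:cs} is at least $a\sqrt\ell+\sqrt y\ge(1+a^2)\sqrt y$. Hence
$U\ge\sqrt{(1-\eps)(1+a^2)}$. Let $\eps\downarrow0$ and $a\uparrow R$.

\subsection{Proof of Lemma~\ref{lem:power}}
\label{app:power}

Define $S^{m,k}$ by~\eqref{eq:cascade} for $m=0$ as well. Define the Hermite
polynomials by $e^{az-a^2\ell/2}=\sum_ka^kH_k(z,\ell)$. The $k$-fold iterated
It\^o integral of $Z^m$ over $[t',t]$ equals $H_k(Z^m_t-Z^m_{t'},t-t')$. The
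solution of~\eqref{eq:cascade} is the iterated integral over $[0,t]$ with
weight $e^{-(t-t_1)/2}$, where $t_1$ is the earliest time variable. Therefore
\begin{equation}
S^{m,k}_t=\int_0^\infty\tfrac12e^{-\ell/2}\,
H_k\bigl(Z^m_t-Z^m_{t-(\ell\wedge t)},\,\ell\wedge t\bigr)\ud\ell.
\label{eq:hermite}
\end{equation}

Given $A$, the channels are independent. The increment in~\eqref{eq:hermite}
is then Gaussian, with variance $\ell\wedge t$ and a mean $d$ that satisfies
$|d|\le\ell\max|\theta|$. So $H_k$ has conditional mean $d^k/k!$ and
conditional $L^4$ norm at most $C(1+\ell)^k$.

Let $\bar S$ be the integral~\eqref{eq:hermite} restricted to
$\ell\le\ell_0$. The conditional $L^4$ norms of $S$ and $\bar S$ are bounded.
That of $S-\bar S$ is at most some $\eps_0$, which tends to zero as
$\ell_0\to\infty$. For fixed $k$, these bounds are uniform in $A,m,t,M,T$.

With $\Delta_t:=S^{A_t,k}_t$, we have
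\begin{equation}
\hat Y^{k+1}_u=\frac1{\sqrt{nT}}\sum_{m=1}^M\int_0^{uT}S^{m,k}_t\ud W^m_t
+\sqrt{\frac Tn}\int_0^u\theta(v)\,1_{[A_{vT}\ne0]}\,\Delta_{vT}\ud v.
\label{eq:split}
\end{equation}

\smallskip\noindent\textbf{The martingale term.}
The bracket of the martingales with indices $j$ and $k$ is
$\int_0^uQ_{vT}\ud v$, where $Q_t:=\frac1n\sum_{m=1}^MS^{m,j}_tS^{m,k}_t$.
Given $A$, the variance of $Q_t$ is $O(1/n)$.

Under pure noise, iterated integrals of different orders are orthogonal. The
second moments $v_k(t):=\E(S^{m,k}_t)^2$ then satisfy $v_0=1$ and
$v_k'=v_{k-1}-v_k$. So $\E S^{m,j}_tS^{m,k}_t\to\delta_{jk}$ as $t\to\infty$
under pure noise.

If $A$ avoids $m$ during $[t-\ell_0,t]$, the variables $\bar S^{m,\cdot}_t$
have their pure noise law given $A$. The expected number of other channels is
at most $1+r\ell_0$. Hence
$\limsup\E|Q_{vT}-\delta_{jk}|\le C\eps_0$ for each $v>0$. Let
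$\ell_0\to\infty$. By bounded convergence, the bracket tends to $\delta_{jk}u$
in $L^1$.

Continuous martingales that start from zero, and whose brackets converge in
probability to $\delta_{jk}u$, converge jointly in law to independent standard
Wiener processes~\cite[Thm.~7.1.4]{EK}. This applies to any finite set of our
indices.

\smallskip\noindent\textbf{The drift term.}
Removing the indicator in~\eqref{eq:split} costs $O(1/n)$ in $L^1$. Fix $v>0$
and $\ell$, let $t=vT$, and let $\ell'$ be the time elapsed since the last
refresh before $t$. Outside an event of probability $O(1/n)$, the time spent
at the value $A_t$ during $[t-\ell,t]$ is $\ell\wedge\ell'$.

In the limit, $\ell'$ is exponential with rate $1/2$, and so is $\ell$ under
the weight in~\eqref{eq:hermite}. Their minimum is exponential with rate $1$.
Dominated convergence gives
\[
\E\Delta_{vT}\to\theta(v)^k\,\frac{\E(\ell\wedge\ell')^k}{k!}=\theta(v)^k.
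\]

The truncated variable $\bar S^{A_t,k}_t$ is a function of $A$ and of the
noise increments on $[t-\ell_0,t]$, and it is unchanged when the channels are
relabeled. Its conditional law given the past at time $t-\ell_0$ therefore
does not depend on that past. It follows that
$|\operatorname{Cov}(\Delta_t,\Delta_{t'})|\le C\eps_0$ for $|t-t'|>\ell_0$.
So the variance of $\int_0^u\theta(v)\Delta_{vT}\ud v$ tends to zero. The
second term of~\eqref{eq:split} thus converges in probability to
$\sqrt\lambda\int_0^u\theta^{k+1}\ud v$, which proves the lemma.

\subsection{Second Moments of the Likelihood Ratio}

Let $L_\theta:=\ud\Prob_\theta/\ud\Prob_0$. If $\max|\theta|<1$, the drift
in~\eqref{eq:power} with $g=\theta$ has finite total energy. By the
Cameron-Martin formula, the law of $Y$ on $[0,u_0]$ then has a density
$L^\infty_\theta$ with respect to pure noise. For two such signals,
\begin{equation}
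\E_0L^\infty_\theta L^\infty_\eta
=\exp\Bigl(\lambda\sum_{k\ge1}\int_0^{u_0}(\theta\eta)^k\ud u\Bigr)
=\exp\Bigl(\lambda\int_0^{u_0}\frac{\theta\eta}{1-\theta\eta}\ud u\Bigr).
\label{eq:kernel}
\end{equation}

\begin{lemma}\label{lem:second}
Suppose $\lambda<\infty$ and $a<1$. If $|\theta|,|\eta|\le a$, then
$\E_0L_\theta L_\eta\to\E_0L^\infty_\theta L^\infty_\eta$. For large $M$, the
left-hand side is bounded uniformly in $M$, $\theta$ and $\eta$.
\end{lemma}

\noindent\textbf{Proof.}
Let $A,A'$ be independent copies of the chain. Put $\chi_t:=1_{[A_t=A'_t]}$
and $q_t:=\theta(t/T)\eta(t/T)$, and define
\[
v(t):=\E\,e^{\int_0^tq\chi},\qquad
z(t):=\E\bigl[\chi_t\,e^{\int_0^tq\chi}\bigr].
\]
Each likelihood ratio is the average over the chain of a Girsanov exponential.
Integrating out the noise gives $\E_0L_\theta L_\eta=v(u_0T)$.

At rate $2r$, the value of $\chi$ is replaced by an independent
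Bernoulli$(1/n)$ variable. Hence $v'=qz$ and $z'=qz+2r(v/n-z)$. The ratio
$y:=nz/v\ge0$ satisfies
\[
y'=2r-(2r-q)y-\frac{qy^2}n,\qquad y(0)=1,\qquad(\log v)'=\frac{qy}n.
\]
Let $K:=2/(1-a^2)$. At $y=K$, we have $y'\le2r-(2r-a^2)K+K^2/n$, and this
bound tends to $-1$. So $y\le K$ for large $M$. This gives the uniform bound
$v(u_0T)\le e^{Ku_0T/n}$.

It also gives $y'=1-(1-q)y+o(1)$ uniformly, with $1-q\ge1-a^2$. By variation
of constants and continuity of the signals,
$y(uT)\to1/(1-\theta(u)\eta(u))$ for every $u>0$. Finally,
$\log v(u_0T)=\frac Tn\int_0^{u_0}\theta(u)\eta(u)y(uT)\ud u$, and bounded
convergence gives~\eqref{eq:kernel}.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Two elementary facts are used.
\begin{itemize}
\item[(F1)] For any data, $\sqrt{\mmse(f|\cdot)}$ is a $1$-Lipschitz function
of $f\in L^2$. So we may assume $|f|\le1$ in parts (i) and (iii).
\item[(F2)] Suppose $|f|\le1$. If the joint law of $f$ and the data changes by
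$\eps$ in total variation, the mmse changes by at most $4\eps$.
\end{itemize}

\noindent\textbf{Upper bound in (i).}
If $s=0$, then $e(b,\lambda)$ is the variance of $f$ and the bound is trivial.
Let $s>0$. By continuity of $g$, the variables $R^\pm_I$, for $I$ with
rational endpoints, generate the same $\sigma$-field as $G^b$. So some bounded
continuous function $\Phi$ of finitely many $R^\pm_I$ and $Y^k_u$ has
$\E(f-\Phi)^2\le e(b,\lambda)+\eps$.

Replace its arguments by the estimates from Lemmas~\ref{lem:scan}
and~\ref{lem:power}. Given $\xi$, the former converge in probability to
constants, so all the estimates converge jointly in law. By bounded
convergence, the error of the resulting estimator tends to $\E(f-\Phi)^2$.

\smallskip\noindent\textbf{Lower bound in (i).}
Fix $0<a'<a<b$ and $\nu>0$. The proof has three steps.

\smallskip\noindent\emph{Step 1: Side information.}
Add channel $0$ to the data. Write the refresh process as the union of
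independent Poisson processes of rates $\nu/T$ and $r-\nu/T$, and reveal the
first. On the time scale $u$, it is a Poisson process $\Pi$ of rate $\nu$,
which cuts $[0,1]$ into finitely many blocks.

Call a block \emph{strong} if $\max|g|>a$ on it, and \emph{weak} otherwise.
Reveal also the path $g$ on the strong blocks. Let $\Gamma$ consist of $\Pi$,
the list of strong blocks, and these pieces of $g$. The joint law of
$(\xi,\Gamma)$ does not depend on $M$.

Given $(\xi,\Pi)$, the observation increments on different blocks are
independent. On each block they follow the auxiliary model, with refresh rate
$r-\nu/T\to1/2$. On the strong blocks their law is determined by $\Gamma$, so
they add no information. Hence
\begin{equation}
\mathcal E_M\ge\mmse(f|\Gamma,Z^{\rm weak}),
\label{eq:genie}
\end{equation}
where the superscript denotes increments on the weak blocks.

\smallskip\noindent\emph{Step 2: The limit $M\to\infty$.}
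We claim that the right-hand side of~\eqref{eq:genie} converges to
$\mmse(f|\Gamma,Y^{\rm weak})$.

Suppose first that $\lambda=0$. Since $sa^2<1$, there is $\kappa\in(0,1]$ with
$\kappa a^2<1$ and $Tn^{-\kappa}\to0$. Take $\kappa$ slightly above $s$ if
$s<1$, and $\kappa=1$ if $s=1$. Sum Lemma~\ref{lem:info} over the weak blocks
and apply Pinsker's inequality. The law of $Z^{\rm weak}$ is then within
$o(1)$ of pure noise in total variation, uniformly in $(\xi,\Pi)$. The claim
follows from (F2).

Suppose now that $\lambda>0$, so that $a<b=1$. We show that $\hat Y$ is
asymptotically sufficient by matching second moments. This idea is borrowed
from the small subgraph conditioning method; cf.~\cite{Janson}. By bounded
convergence, it suffices to prove the claim conditionally on $\Gamma$.

Let $\pi$ be the conditional law of $\xi$. Let $L_\xi$ and $L^\infty_\xi$ be
the products of the likelihood ratios over the weak blocks. For
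$\psi\in\{f,1\}$, put
\[
N^\psi_M:=\int\psi L_\xi\ud\pi,\qquad
N^\psi_\infty:=\int\psi L^\infty_\xi\ud\pi.
\]
By Lemma~\ref{lem:second} and bounded convergence under $\pi\otimes\pi$, we
have $\E_0(N^\psi_M)^2\to\E_0(N^\psi_\infty)^2<\infty$.

Compute $\hat Y$ afresh on each weak block, and write $Y$ for $Y^{\rm weak}$.
Choose a bounded continuous function $\Phi^\psi$ of finitely many coordinates
with $\E_0(N^\psi_\infty-\Phi^\psi(Y))^2<\eps^2$. Lemma~\ref{lem:power} gives
\[
\E_0\bigl[N^\psi_M\Phi^\psi(\hat Y)\bigr]
=\int\psi\,\E_\xi\Phi^\psi(\hat Y)\ud\pi
\to\int\psi\,\E_\xi\Phi^\psi(Y)\ud\pi
=\E_0\bigl[N^\psi_\infty\Phi^\psi(Y)\bigr].
\]
The same lemma with $\theta=0$ gives
$\E_0\Phi^\psi(\hat Y)^2\to\E_0\Phi^\psi(Y)^2$. Expanding the square, we obtain
\begin{equation}
\lim_{M\to\infty}\E_0\bigl(N^\psi_M-\Phi^\psi(\hat Y)\bigr)^2<\eps^2.
\label{eq:suff}
\end{equation}

By Bayes' rule, the conditional mmse equals
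\[
\int f^2\ud\pi-\E_0\Psi(N^f_M,N^1_M),\qquad
\Psi(x,y):=\max_{|z|\le1}(2zx-z^2y).
\]
The same formula holds in the limit problem. The function $\Psi$ is Lipschitz
on $\mathbb R^2$. By~\eqref{eq:suff}, replacing the pair $(N^f,N^1)$ by
$(\Phi^f,\Phi^1)$ costs $O(\eps)$ in both problems. After this replacement,
the expectations converge by Lemma~\ref{lem:power}. Since $\eps$ is arbitrary,
the claim follows.

\smallskip\noindent\emph{Step 3: The limit $\nu\to\infty$.}
Steps 1 and 2 give $\liminf\mathcal E_M\ge\mmse(f|\Gamma,Y)$, with $Y$ now
observed on all of $[0,1]$. Let $\Gamma'$ be defined like $\Gamma$, with
$G^{a'}$ in place of $g$. Then $\Gamma'=\Gamma$ whenever the oscillation of $g$
on every block is less than $a-a'$. By uniform continuity, the probability
$\delta_\nu$ that this fails tends to zero as $\nu\to\infty$. By (F2),
\[
\mmse(f|\Gamma,Y)\ge\mmse(f|\Gamma',Y)-4\delta_\nu
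\ge\mmse(f|\Pi,G^{a'},Y)-4\delta_\nu.
\]
The last mmse equals $e(a',\lambda)$, because $\Pi$ is independent of
$(\xi,Y)$. Let $\nu\to\infty$ and then $a'\uparrow b$.

\smallskip\noindent\textbf{Part (ii).}
If $s=0$, then $\Prob(G^a\equiv0)\to1$ as $a\to\infty$. By (F1) and (F2), the
two ends coincide for every $\sigma_W$.

Let $s>0$, and write $e^*(\sigma_W)$ for $e(b,\lambda)$. Dividing $\sigma_W$
by $\rho>1$ replaces $g$ by $\rho g$. The new censored sensor determines
$G^{b/\rho}$. The old power sensors can be simulated from the new ones, by
dividing the $k$th by $\rho^k$ and adding independent noise. Hence
\[
e^*(\sigma_W/\rho)\le e(b/\rho,\lambda)\le e(b-,\lambda)\le e^*(\sigma_W).
\]
Thus $e^*$ is monotone, and the two ends coincide wherever it is continuous.
A monotone function has at most countably many discontinuities.

\smallskip\noindent\textbf{Part (iii).}
The observations depend on $\xi$ only through $g$, which gives the lower
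bound. Given $\xi$, the statistic $T^{-1}\sum_{m=1}^MZ^m_{uT}$ converges in
probability to $\int_0^ug_v\ud v$. Indeed, its noise has variance $uM/T\to0$,
and $\Prob(A_t=0)=1/n$. These integrals determine $g$, so the upper bound
follows as in part (i).

\subsection{Proof of Theorem~\ref{thm:lin}}
\label{app:lin}

\noindent\textbf{The optimal filter.}
The case $\lambda=\infty$ is Theorem~\ref{thm:main}(iii). Let
$\lambda<\infty$. We first show that $e(b-,\lambda)=e(b,\lambda)$. The case
$b=\infty$ was treated above. By (F1), it suffices to take $f=\psi(\xi_1)$ with
$\psi$ Lipschitz and $|\psi|\le1$. Extend $\xi$ to all $u\ge0$, and let
$\mathcal G_H$ denote the data $(G^b,Y)$ on $[0,H]$.

For $\rho>1$, put $\tilde\xi_v:=\rho\,\xi_{v/\rho^2}$. The process
$\rho Y^k_{v/\rho^2}$ has unit noise and drift
$\sqrt\lambda\,\rho^{-k-1}(\gamma\tilde\xi_v)^k$. So the data $(G^{b/\rho},Y)$
on $[0,1]$ can be simulated from the data $\mathcal G_{\rho^2}$ for the target
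$\tilde\xi$. Moreover,
\[
\ud\tilde\xi_v=-\rho^{-2}\tilde\xi_v\ud v+\sqrt2\ud\tilde B_v,\qquad
\tilde\xi_0\sim N(0,\rho^2).
\]
By Girsanov's theorem, the law of $\tilde\xi$ on $[0,2]$ converges in total
variation to that of $\xi$ as $\rho\downarrow1$. Using (F2) and then (F1),
\[
e(b/\rho,\lambda)\ge
\mmse\bigl(\psi(\xi_{\rho^2}/\rho)\,\big|\,\mathcal G_{\rho^2}\bigr)-o(1)
\ge\mmse(f|\mathcal G_{\rho^2})-o(1).
\]

It remains to remove the data on $[1,\rho^2]$. The event $|g_1|=b$ is null. On
the observable event $|g_1|>b$, the value of $f$ is known. There the extra
data may be replaced by the zero path and independent noise without changing
the mmse.

Now fix a path with $|g_1|<b$. For $\rho$ close to $1$, $G^b$ vanishes on
$[1,\rho^2]$. The increments of $Y$ there are pure noise if $\lambda=0$.
Otherwise $b=1$, and their relative entropy from pure noise is
$\frac\lambda2\int_1^{\rho^2}g^2/(1-g^2)\ud u\to0$. By Pinsker's inequality,
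bounded convergence and (F2),
$\mmse(f|\mathcal G_{\rho^2})\to\mmse(f|\mathcal G_1)=e(b,\lambda)$. This
proves $e(b-,\lambda)=e(b,\lambda)$.

Return to $f=\xi_1$. The estimator $G^b_1/\gamma$ gives the stated upper bound.
For positivity, reveal whether $\max_{u\le1}|g_u|<b$, an event of positive
probability. On this event, $G^b\equiv0$ and the law of $Y$ given $\xi$ is
equivalent to pure noise. The posterior is therefore equivalent to the prior
conditioned on the event. Under that law $\xi_1$ has a density, so its
posterior variance is positive.

\smallskip\noindent\textbf{An exit estimate.}
Suppose $x_0=0$ and, up to a stopping time $\zeta$,
\[
\ud x_t=-k_t(x_t-d_t)\ud t+\ud N_t,\qquad0\le k_t\le K,\qquad
|d_t|\le\delta/2,\qquad\ud\langle N\rangle_t\le vk_t\ud t,
\]
where $N$ is a continuous local martingale. Then
\begin{equation}
\Prob\Bigl(\sup_{t\le T\wedge\zeta}|x_t|\ge\delta\Bigr)
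\le2(1+KT)\,e^{-\delta^2/(8v)}.
\label{eq:exit}
\end{equation}
To see this, put $p:=\delta/(2v)$ and $y_t:=p(3\delta/4-x_t)$. The drift of
$e^{px_t}$ is at most $k_te^{3p\delta/4}y_te^{-y_t}\le Ke^{3p\delta/4}$. By
optional stopping, $x$ reaches $\delta$ by time $T\wedge\zeta$ with probability
at most $(1+KTe^{3p\delta/4})e^{-p\delta}$. The same holds for $-x$,
and~\eqref{eq:exit} follows.

\smallskip\noindent\textbf{The PDA-FPF.}
Fix the path $\xi$. Constants may depend on $\gamma$ and $\max|g|$.
By~\eqref{eq:sigma}, $0<\Sigma_t\le1$. Let $\zeta$ be the first time at which
$|\mu_t|=M^{-1/4}$, or $|nw^m_t-1|=1/2$ for some $m$. Before $\zeta$, every
weight is $O(1/M)$, and $\sum_jw^j_t\in[1/4,3/2]$.
Substitute~\eqref{eq:model} in~\eqref{eq:mu} and~\eqref{eq:w}.
\begin{enumerate}
\item For $x=\mu$, take $k_t=1/T+\gamma^2\Sigma_t\sum_jw^j_t$. The remaining
drift and the rate of the bracket are both $O(\Sigma_t/M)$. So
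\eqref{eq:exit} applies for large $M$, with $\delta=M^{-1/4}$ and $v=C/M$.
\item For $x=nw^m-1$, take $k_t=r$. The remaining drift is $O(|\mu_t|+1/M)$,
and the rate of the bracket is $O(\mu_t^2)$. So \eqref{eq:exit} applies for
large $M$, with $\delta=1/2$ and $v=CM^{-1/2}$.
\end{enumerate}
A union bound over these $n$ processes gives
\[
\Prob(\zeta\le T\,|\,\xi)\le2n(1+CT)\,e^{-\sqrt M/C}\to0.
\]
Averaging over $\xi$ shows that $\sup_{t\le T}|\mu_t|\to0$ in probability.
Fatou's lemma then gives $\liminf\E(\xi_1-\mu_T)^2\ge\E\xi_1^2=1$.

\begin{thebibliography}{99}

\bibitem{AL} A.~Agaskar and Y.~M. Lu. Optimal detection of random walks on
graphs: Performance analysis via statistical physics. arXiv:1504.06924, 2015.

\bibitem{BBL} M.~Bernard, J.-P. Bouchaud, and P.~Le Doussal. A mean-field
theory for heterogeneous random growth with redistribution. arXiv:2503.23189,
2025.

\bibitem{BM} J.-P. Bouchaud and M.~M\'ezard. Wealth condensation in a simple
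model of economy. \emph{Physica A}, 282:536--545, 2000.

\bibitem{CT} R.~M. Castro and E.~T\'anczos. Are there needles in a moving
haystack? Adaptive sensing for detection of dynamically evolving signals.
arXiv:1702.07899, 2017.

\bibitem{CW} H.~P. Chan and G.~Walther. Optimal detection of multi-sample
aligned sparse signals. arXiv:1510.03659, 2015.

\bibitem{DJ} D.~Donoho and J.~Jin. Higher criticism for detecting sparse
heterogeneous mixtures. \emph{Ann. Statist.}, 32(3):962--994, 2004.

\bibitem{EK} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes:
Characterization and Convergence}. Wiley, 1986.

\bibitem{HSJ} J.~Houssineau, S.~S. Singh, and A.~Jasra. Identification of
multi-object dynamical systems: consistency and Fisher information.
arXiv:1707.04371, 2017.

\bibitem{Janson} S.~Janson. Random regular graphs: asymptotic distributions
and contiguity. \emph{Combin. Probab. Comput.}, 4:369--405, 1995.

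\bibitem{JB} C.~Jauffret and Y.~Bar-Shalom. Track formation with bearing and
frequency measurements in clutter. \emph{IEEE Trans. Aerospace and Electronic
Systems}, 26(6), 1990.

\bibitem{LS} R.~S. Liptser and A.~N. Shiryaev. \emph{Statistics of Random
Processes I}. Springer, second edition, 2001.

\bibitem{MN} E.~McCulloch and A.~Nahum. Bayesian tracking of a diffusing
target in two and three dimensions. arXiv:2609.00144, 2026.

\bibitem{NWB} R.~Niu, P.~Willett, and Y.~Bar-Shalom. Matrix CRLB scaling due
to measurements of uncertain origin. \emph{IEEE Trans. Signal Process.},
49(7), 2001.

\bibitem{YHM} T.~Yang, G.~Huang, and P.~G. Mehta. Joint probabilistic data
association-feedback particle filter for multiple target tracking
applications. In \emph{Proc. American Control Conference}, 2012. arXiv
version, March 2013.

\bibitem{YM} T.~Yang and P.~G. Mehta. Probabilistic data association-feedback
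particle filter for multiple target tracking applications. arXiv:1404.4386,
2014.

\end{thebibliography}
\end{document}
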